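# Attention's forward pass takes square roots

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardmax self-attention is a Frank–Wolfe step over the convex hull of the tokens, so only the boundary of this hull is ever attended to. We determine how many tokens are effectively in use at each depth. Start from $n$ independent tokens on the unit sphere of $\mathbb R^d$, all of which are vertices. For generic key-query and value matrices, in the regime where the infinite-context dynamics keep the token surface convex, we prove that $n^{2^{-t}+o(1)}$ tokens are necessary and sufficient to receive any fixed fraction $\theta\in(0,1)$ of the attention at layer $t$. Equivalently, every layer takes the square root of the numerical rank of the attention matrix. The exponent does not depend on the dimension, the input density or the weights, and no symmetry or sign condition is imposed. The surviving tokens descend from the largest holes of the input sample. For fixed nondegenerate weights, tied ones included, we prove the same law for clusters of keys, and show that the distance to the mean-field limit has exact order $(\log n/n)^{2^{1-t}/(d-1)}$. Both results persist for softmax attention at polynomially large inverse temperature.

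## 1. Introduction

A Transformer [14] turns a prompt into a cloud of token embeddings and moves that cloud once per layer. Treating the tokens as interacting particles [10, 12] has led to a good description of where they go when the prompt is fixed and the depth tends to infinity. Long-context inference is the opposite regime: the depth is fixed and the number $n$ of tokens is large.

In this regime each layer computes $n^2$ scores, and one would like to know how many keys are really needed. Alcalde, Geshkovski and Ruiz-Balet [1] observed that at zero temperature a layer is a Frank–Wolfe step, in which every token calls a linear oracle on the convex hull of all tokens. They suggest that the number of vertices of this hull grows sublinearly in $n$, and connect this to the sparsity of attention seen in practice [1, Appendix A]. For normalized inputs the geometry first seems to say the opposite, since points on a sphere are all vertices.

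We show that the forward pass creates sparsity by itself, and we find the rate. The picture is as follows.

- Each layer replaces the sampling error of the token cloud by its square root.
- Only tokens with nearly maximal outward error remain exposed, and they can be traced back to the largest holes of the input.
- The number of tokens that carry the attention therefore falls as $n,\ n^{1/2},\ n^{1/4},\ n^{1/8},\dots$

### 1.1. Setup

Fix $d\ge2$ and a depth $T$. Put $m=d-1$ and let $\mathbb S$ be the unit sphere of $\mathbb R^d$. The inputs $x_i^0=\omega_i$, $1\le i\le n$, are independent with a continuous positive density $f$ on $\mathbb S$. We call $\omega_i$ the *label* of token $i$.

The weights are real $d\times d$ matrices $W=(B_t,V_t)_{0\le t\le T}$. With $A_t=(I+V_t)^{-1}$, the renormalized self-attention model of [1] is

$$
x_i^{t+1}=A_t\Big(x_i^t+V_t\sum_{j}\mathsf P^t_{ij}\,x_j^t\Big),\qquad 
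\mathsf P^t_{ij}=\frac{e^{\beta\langle B_tx_i^t,x_j^t\rangle}}{\sum_k e^{\beta\langle B_tx_i^t,x_k^t\rangle}} .
$$

Unless stated otherwise $\beta=+\infty$, meaning that row $i$ of $\mathsf P^t$ is uniform on the maximizers of $j\mapsto\langle B_tx_i^t,x_j^t\rangle$. We write $\mathcal K^t=\operatorname{conv}\{x_i^t\}_i$. For $\theta\in(0,1)$, the quantity of interest is

$$
N_t(\theta)=\min\Big\{\#J:\ \sum_{i=1}^n\sum_{j\in J}\mathsf P^t_{ij}\ge\theta n\Big\},
$$

the least number of tokens that receive a fraction $\theta$ of the attention at layer $t$.

### 1.2. Contributions and outline

The main result is the law $N_t(\theta)=n^{2^{-t}+o(1)}$.

- In **Section 2** we derive the infinite-context dynamics, state the convexity assumption, and explain where the square root comes from.
- In **Section 3** we treat fixed weights. We obtain the exact size of the mean-field error, and show that attention concentrates on $n^{2^{-t}+o(1)}$ small clusters (*Theorem 3.1*).
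- In **Section 4** we treat generic weights. Almost every cluster then exposes at most one token, which gives the main result (*Theorem 4.1*).
- In **Section 5** we extend both theorems to finite $\beta$ (*Proposition 5.1*).

Earlier work is discussed in **Appendix A**, and all proofs are in **Appendix B**.

### 1.3. Notation

Distances are Euclidean, $D(c,r)$ is the open cap of $\mathbb S$ with center $c$ and radius $r$, and $v_m$ is the volume of the unit ball of $\mathbb R^m$. The support function of $\mathcal K^t$ is $h_t(p)=\max_i\langle p,x_i^t\rangle$. "Whp" means with probability tending to one as $n\to\infty$. We set

$$
\ell=\log n,\qquad a_t=(\ell/n)^{2^{1-t}/m},\qquad \lambda_t=1-2^{-t}.
$$

Thus $a_{t+1}=\sqrt{a_t}$, $a_1^m=\ell/n$, and $a_{t+1}^{-m}=(n/\ell)^{2^{-t}}$.

## 2. Derivations

### 2.1. The infinite-context limit

When the labels fill the sphere, the token with label $\omega$ sits at $\phi_t(\omega)$ and attends to the label $\psi_t(\omega)$, where $\phi_0=\mathrm{id}$ and

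$$
\psi_t(\omega)=\operatorname*{arg\,max}_{\omega'\in\mathbb S}\langle B_t\phi_t(\omega),\phi_t(\omega')\rangle,\qquad 
\phi_{t+1}=A_t(\phi_t+V_t\,\phi_t\circ\psi_t).
$$

We call $W$ *regular* if the following hold for every $t\le T$:

- $B_t$ and $I+V_t$ are invertible;
- $\phi_t$ is a diffeomorphism onto a convex hypersurface $\Sigma_t$ that has positive curvature and encloses the origin.

Let $\nu_t(\omega)$ be the outer unit normal at $\phi_t(\omega)$, let $\bar h_t$ be the support function of $\Sigma_t$, and let $q_t=B_t\phi_t/\|B_t\phi_t\|$. Then $\psi_t=\nu_t^{-1}\circ q_t$ is a diffeomorphism. By induction and the implicit function theorem, the set $\mathscr W$ of regular weights is open, and all these maps are real-analytic in $(\omega,W)$.

We have $\phi_t=\mathrm{id}$ if all $V_t=0$, and also if all $B_t=I$. So $\mathscr W$ contains

- arbitrary invertible key-query matrices, with sufficiently small value matrices;
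- arbitrary value matrices with $I+V_t$ invertible, with key-query matrices sufficiently close to $I$.

### 2.2. The tilt

For $t<T$, define the *tilt* $e_t(\omega)$ as the orthogonal projection of $(A_tV_t)^\top\nu_{t+1}(\omega)$ onto $q_t(\omega)^\perp$. If the key of a token is displaced along $\Sigma_t$ by a small vector $u$, then the token ends up at signed distance about $\langle e_t,u\rangle$ from $\Sigma_{t+1}$. Differentiating the recursion gives, for $\xi$ tangent to $\mathbb S$,

$$
\langle A_t^\top\nu_{t+1},\mathrm d\phi_t\,\xi\rangle=-\langle e_t,\mathrm d(\phi_t\circ\psi_t)\,\xi\rangle. \tag{1}
$$

Hence $\|e_t\|$ is comparable to the length of the component of $A_t^\top\nu_{t+1}$ tangent to $\Sigma_t$.

A regular $W$ is *nondegenerate* if $B_0$ is not a positive multiple of $I$ and no $e_t$ vanishes identically. Almost every regular $W$ is nondegenerate (Appendix B.3, Step 1). So are the tied weights $B_t\equiv B$, $V_t\equiv\alpha I$, for any invertible non-scalar $B$ and small $\alpha>0$. Indeed, as $\alpha\to0$, $e_t/\alpha$ tends to the projection of $\omega$ onto $(B\omega)^\perp$.

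Some such condition is necessary. If $B_t\equiv I$, every token attends to itself forever.

### 2.3. Why a square root?

The following is only a heuristic. If the tokens lie within $a$ of a positively curved surface, a linear oracle finds the optimal value up to $a$, but the optimal point only up to $\sqrt a$. The tilt turns this tangential error into a normal one, so the next cloud lies within $\sqrt a$ of its surface. This produces the scales $a_t$, and shows that at least of order $a_{t+1}^{-m}$ keys are needed at layer $t$.

The work lies in proving that no more are needed. The errors of the tokens are strongly dependent, and all of them come from one initial sample.

## 3. Fixed weights

Let $Q_{t,\omega}$ be half the second fundamental form of $\Sigma_t$ at $\phi_t(\omega)$, taken positive and extended to $\mathbb R^d$ by tangential projection. Put

$$
\sigma_t(\omega)=\max\{\langle e_t(\omega),u\rangle:\ u\perp q_t(\omega),\ Q_{t,\psi_t\omega}(u)\le1\}.
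$$

For $\lambda\ge0$ define recursively

$$
G_1(\omega,\lambda)=\|e_0(\omega)\|\Big(\frac{\lambda}{v_mf(\psi_0\omega)}\Big)^{1/m},\qquad g_t(\omega)=G_t(\omega,\lambda_t),
$$

$$
G_{t+1}(\omega,\lambda)=\sigma_t(\omega)\sqrt{\big(G_t(\psi_t\omega,\lambda)-g_t(\psi_t\omega)\big)_+}\ .
$$

The number $a_tG_t(\omega,\lambda)$ will be the largest outward error at layer $t$ that can be caused by an empty cap of probability $n^{-\lambda}$ in the input.

Let $N_t(\theta,r)$ be the least number of balls of radius $r$ whose tokens receive total attention at least $\theta n$ at layer $t$.

**Theorem 3.1 (Mean-field error and clusters of keys).** *Let $W$ be nondegenerate and $1\le t\le T$. There is a constant $C$ such that the following hold.*

1. *Whp, $\max_i\|x_i^t-\phi_t(\omega_i)\|\le Ca_t$, and the Hausdorff distance between $\mathcal K^t$ and $\operatorname{conv}\Sigma_t$ lies in $[a_t/C,\,Ca_t]$.*
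2. *For almost every $\omega$, with $p=\nu_t(\omega)$,*
$$
\frac{h_t(p)-\bar h_t(p)}{a_t}\longrightarrow g_t(\omega)>0\quad\text{in probability.}
$$
3. *For every $\theta\in(0,1)$ and all radii $Ca_t\le r_n\le\sqrt{a_t}$,*
$$
\frac{\log N_t(\theta,r_n)}{\log n}\longrightarrow 2^{-t}\quad\text{in probability.}
$$

The proof is in **Appendix B.2**. By the first item, the exponent of mean-field convergence is halved by every layer. By the third, the number of balls needed is essentially the same at radius $\sqrt{a_t}$ as at radius $Ca_t$, although the tokens themselves are $O(a_t)$-dense along all of $\Sigma_t$.

## 4. Generic weights

For $t\ge2$, a ball of radius $Ca_t$ centered on $\Sigma_t$ still holds polynomially many tokens. Theorem 3.1 therefore does not give the right count of tokens. Our main result does.

**Theorem 4.1 (Square-root law).** *Let $W$ be independent of the tokens and have any probability density on $\mathscr W$. For every $0\le t\le T$ and $\theta\in(0,1)$,*

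$$
\frac{\log N_t(\theta)}{\log n}\longrightarrow 2^{-t}\quad\text{in probability.}
$$

The proof is in **Appendix B.3**. The theorem applies, for instance, to any regular weights after an arbitrarily small uniform perturbation of their entries.

**Remark 4.2 (Numerical rank).** In the setting of Theorem 4.1 there are almost surely no ties, so each row of $\mathsf P^t$ has a single nonzero entry. The columns are then orthogonal, and the squared singular values are the column sums. Thus $N_t(\theta)$ is the least rank of a matrix $X$ with $\|\mathsf P^t-X\|_F^2\le(1-\theta)\|\mathsf P^t\|_F^2$.

**Remark 4.3 (On the proof).** Each vertex has a cell of queries that select it. To become a vertex at layer $t+1$, a token must lie near a corner of its cell at layer $t$. It must then lie much nearer to a corner formed by its cells at layers $t-1$ and $t$, and so on. We show that few tokens pass all these tests, and that the last value matrix selects one of them.

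## 5. Does softmax behave in the same way?

It does, if the inverse temperature grows polynomially with the context length.

**Proposition 5.1.** *Theorem 3.1 holds for $\beta=\beta_n\ge n^{2/(d-1)}\log^4n$. Theorem 4.1 holds for $\beta=\beta_n\ge n^{3T+8}$.*

The proof is in **Appendix B.4**. Up to logarithms, the first threshold is the one at which the first layer can tell neighboring tokens apart. The second has not been optimized.

## 6. Concluding remarks

We have determined the effective number of keys of hardmax attention at every fixed depth, for generic regular weights. These include non-symmetric key-query matrices and matrix-valued Frank–Wolfe steps. The sparsity appears while the tokens are still spread over a whole hypersurface, before any macroscopic clustering.

The results are asymptotic in $n$ with $d$ and $T$ fixed. They count the keys serving a fraction $\theta<1$ of the queries, and leave open the total number of vertices of $\mathcal K^t$. For tied weights we count clusters and not individual tokens. We do not treat weights for which $\Sigma_t$ loses convexity. Finally, the normalization is the linear one of [1]; projecting onto the sphere after each layer would remove the normal errors on which the mechanism rests.

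## Appendix A. Discussion and related work

### Leaders and the rank of attention

The model, its Frank–Wolfe reading, the cells and the question of counting vertices come from [1]. The convergence theorem for positive-definite key-query matrices proved there assumes that each initial vertex lies in its own cell, so the hull never changes. Convergence to leaders as $t\to\infty$, for fixed $n$, is studied in [2, 10], and [10] proves that the attention matrix has a low-rank limit when $d=1$. These results do not give the dependence on $n$ at a given depth.

Brody, Alon and Yahav [5] point out that keys inside the hull cannot be selected, and that normalization makes all keys selectable. The doubly exponential collapse in [9] is a different phenomenon from ours: it concerns the token matrix in the absence of skip connections. Here the skip connection is present and the tokens do not collapse.

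### Long contexts

Bohbot, Letrouit, Peyré and Vialard [4] bound the distance between finite- and infinite-context attention at fixed temperature, and find a logarithmic rate for a hardmax layer on Gaussian tokens. Bruno, Chen, Lin, Polyanskiy and Rigollet [6] study one layer with independent keys on the sphere, including the transition to nearest-neighbor attention. Theorem 3.1 follows a single sample through many layers, where the keys are no longer independent.

### Random polytopes

The closest geometric results concern convex hulls of points on a sphere after one independent perturbation [7, 8]. The parabolic relation between heights and widths is classical in that subject, and the scale of the largest holes is that of maximal spacings [11]. The use of random weights is in the spirit of smoothed analysis [13], and isolating an optimum by a random objective is an idea found in [3]. No theorem of these papers is used below.

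## Appendix B. Proofs

### B.1. Preliminaries

Fix a compact set $\mathscr W_0\subset\mathscr W$. Constants $C$ and deterministic $o(1)$ terms are uniform over $\mathscr W_0$, and $n$ is large. In B.1 and B.2 we allow any $\beta\in[n^{2/m}\ell^4,+\infty]$.

**Poissonization.** We sometimes replace the labels by a Poisson process of intensity $nf$. Conditioning it to have $n$ points recovers the sample. So the probability of an event is at most $C\sqrt n$ times its Poisson probability. If the event depends only on the labels in a fixed set of $f$-mass at most $1/2$, the factor improves to $C$, because the number of points outside that set takes any given value with probability $O(n^{-1/2})$.

**Sizes of holes.** Let $b=a_1/\ell$ and let $\mathcal N$ be a maximal $b$-separated subset of $\mathbb S$. A cap of radius $R\in[a_1,2]$ contains $n^{1+o(1)}R^m$ points of $\mathcal N$. Put

$$
r(c,\lambda)=a_1\Big(\frac{\lambda}{v_mf(c)}\Big)^{1/m},\qquad r_*=\max_c r(c,2).
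$$

The *size* $\lambda(c)$ of $c\in\mathcal N$ is defined by $\min_i\|c-\omega_i\|=r(c,\lambda(c))$. In both sampling models,

$$
\mathbb P(\lambda(c)\ge\lambda)=n^{-\lambda+o(1)}\qquad(0\le\lambda\le2). \tag{2}
$$

By (2), Chernoff's inequality and a union bound, whp all sizes are at most $2$ and every cap of radius $R\ge a_1$ contains at most $CnR^m$ labels. All deterministic estimates below are made on this event. In particular, the labels are $Ca_1$-dense.

**Keys.** Call $j$ a *key* of $i$ at layer $t$ if $\langle B_tx_i^t,x_j^t\rangle$ is within $\ell^2/\beta$ of the maximum over $j$. Note that $\ell^2/\beta\le a_0/\ell^2$. The other tokens have total weight at most $ne^{-\ell^2}$ in row $i$, which is negligible in every estimate below.

**Curvature.** For $u=\phi_t(\omega')-\phi_t(\omega)$ we have

$$
\langle\nu_t(\omega),u\rangle=-Q_{t,\omega}(u)+O(\|u\|^3),\qquad \langle\nu_t(\omega),u\rangle\le-\|u\|^2/C. \tag{3}
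$$

**Lemma B.1.** *For $0\le t\le T$:*

*(a) $\|x_i^t-\phi_t(\omega_i)\|\le Ca_t$ for all $i$.*

*(b) $|h_t-\bar h_t|\le Ca_t$ on $\mathbb S$. If $p\in\mathbb S$ and $\langle p,x_j^t\rangle\ge h_t(p)-a_t$, then $\|\nu_t(\omega_j)-p\|\le Ca_{t+1}$.*

*(c) Every key $j$ of $i$ satisfies $\|\omega_j-\psi_t\omega_i\|\le Ca_{t+1}$.*

*(d) The tokens in a ball of radius $a_{t+1}$ receive total attention at most $Cna_{t+1}^m$.*

*Proof.* Item (a) is trivial for $t=0$. Assume it at layer $t$. The density of the labels and (3) give $|h_t-\bar h_t|\le C(a_t+a_1^2)\le Ca_t$. A token as in (b) therefore has $\langle p,\phi_t(\omega_j)\rangle\ge\bar h_t(p)-Ca_t$, and (3) gives (b). The direction of $B_tx_i^t$ is within $Ca_t$ of $q_t(\omega_i)$, so (c) follows. Comparing the two recursions yields (a) at layer $t+1$. Finally, by (a) and (c), the tokens having a key in a given ball of radius $a_{t+1}$ have their labels in one cap of radius $Ca_{t+1}$. This gives (d). ∎

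Item (d) gives the lower bounds in Theorem 3.1(3) and Theorem 4.1: whp, both counts are at least $\theta(n/\ell)^{2^{-t}}/C$.

### B.2. Proof of Theorem 3.1

We fix $(B_0,V_0)$. The events constructed below depend only on the labels and on $(B_0,V_0)$. Their consequences hold simultaneously for all choices of the later weights in $\mathscr W_0$. This will be used in B.3.

#### Step 1. Heights and roots

Define the *height* of a token and the rescaled displacement of a possible key by

$$
\zeta_i^t=\frac{\langle\nu_t(\omega_i),x_i^t-\phi_t(\omega_i)\rangle}{a_t},\qquad 
u_{ij}=\frac{\phi_t(\omega_j)-\phi_t(\psi_t\omega_i)}{a_{t+1}} .
$$

If $p=\nu_t(\omega)$ and $\|\omega_j-\omega\|=O(a_{t+1})$, then (3) and Lemma B.1(a) give

$$
\frac{\langle p,x_j^t\rangle-\bar h_t(p)}{a_t}=\zeta_j^t-Q_{t,\omega}\Big(\frac{\phi_t(\omega_j)-\phi_t(\omega)}{a_{t+1}}\Big)+o(1). \tag{4}
$$

When $p$ is the direction of $B_tx_i^t$, the right side equals $\zeta_j^t-Q_{t,\psi_t\omega_i}(u_{ij})+o(1)$.

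For keys, $u_{ij}$ is bounded and its component along $q_t(\omega_i)$ is $o(1)$. Subtracting the two recursions, we get

$$
\zeta_i^{t+1}=\sum_{j\text{ key of }i}\mathsf P^t_{ij}\,\langle e_t(\omega_i),u_{ij}\rangle+o(1). \tag{5}
$$

The *root* $c_i^1$ is a point of $\mathcal N$ nearest to $\psi_0\omega_i$. The root $c_i^{t+1}$ is one of largest size among the roots $c_j^t$ of the keys $j$ of $i$ at layer $t$. With $\Psi_t=\psi_0\circ\dots\circ\psi_{t-1}$, Lemma B.1(c) gives

$$
\|c_i^t-\Psi_t\omega_i\|\le Ca_t. \tag{6}
$$

Finally, define the uniformly Lipschitz functions

$$
\rho_1(\omega)=\min\{\|e_0(\omega)\|,\|\psi_0\omega-\omega\|\},\qquad \rho_{t+1}=\min\{\|e_t\|,\rho_t\circ\psi_t\}.
$$

For nondegenerate weights, analyticity implies that $\rho_t>0$ almost everywhere. The function $G_t$ is continuous and nondecreasing in $\lambda$. Where $\rho_t>0$, it is strictly increasing for $\lambda\ge\lambda_{t-1}$, and so $g_t>0$.

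#### Step 2. Isolated holes are plentiful

Fix $1\le t\le T$ and $0<\eta<2^{-t-1}$. Call $c\in\mathcal N$ a *seed* if

- (i) some token $i$ has $\|\psi_0\omega_i-c\|\le b$ and $\zeta_i^1\ge G_1(\omega_i,\lambda_t-\eta)-\eta$;
- (ii) for $1\le s<t$, every $c'\in\mathcal N$ with $3r_*\le\|c'-c\|\le\ell a_{s+1}$ has $\lambda(c')<\lambda_s+\eta$.

**Claim B.2.** *Fix $\rho>0$ and put $R=n^{-\eta/(2m)}a_{t+1}$. Whp, for every $\omega$ with $\rho_1(\omega)\ge\rho$, there is a seed within $2R$ of $\psi_0\omega$.*

*Proof.* Use the Poisson model, fix $\omega$ with $\rho_1(\omega)\ge\rho/2$, and let $c\in\mathcal N\cap D(\psi_0\omega,R)$. Put $\lambda=\lambda_t-\eta$ and $r=r(c,\lambda)$. Let $c^+\in\mathbb S$ lie at distance $r$ from $c$ in the tangent direction $e_0(\psi_0^{-1}c)$. Let $F_c$ be the intersection of three events:

- $\psi_0^{-1}D(c,b)$ contains a label;
- $D(c^+,b)$ contains a label, and $D(c,r+4b)\setminus D(c^+,b)$ contains none;
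- condition (ii) holds.

They concern disjoint regions, since $\|\psi_0\omega-\omega\|\ge\rho/2$. The first two have probabilities $n^{-o(1)}$ and $n^{-\lambda+o(1)}$. The third has probability at least $1-n^{-\eta+o(1)}$ by (2), since level $s$ involves $n^{\lambda_s+o(1)}$ points $c'$. Hence $\mathbb P(F_c)=n^{-\lambda+o(1)}$.

On $F_c$, consider the token $i$ supplied by the first event. Labels outside $D(c,r+4b)$ score at least $rb/C\gg a_0/\ell^2$ below its best score. So all its keys lie in $D(c^+,b)$, and (5) gives (i). Thus $c$ is a seed.

Suppose $t\ge2$ and $3r_*\le\|c-c'\|\le2a_t$. Then $F_c$ and $F_{c'}$ are disjoint, because $F_{c'}$ forces $\lambda(c')\ge\lambda-o(1)>\lambda_{t-1}+\eta$. The union of the $F_c$ over a cap of radius $a_t$ therefore has probability at least $n^{1-\lambda-o(1)}a_t^m$. For $t=1$ the same bound follows from a single $c$.

The cap $D(\psi_0\omega,R)$ contains $n^{-o(1)}(R/a_t)^m$ such caps at mutual distances at least $10\ell a_t$, and their events are independent. The probability that no $F_c$ occurs is at most

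$$
\exp(-n^{1-\lambda-o(1)}R^m)=\exp(-n^{\eta/2-o(1)}).
$$

A union bound over $\omega\in\mathcal N$ and de-Poissonization finish the proof. ∎

#### Step 3. The recursion for heights

**Claim B.3.** *For $1\le t\le T$ and all fixed $\rho,\delta>0$, whp:*

- *$(U_t)$ if $\rho_t(\omega_i)\ge\rho$, then $\zeta_i^t\le G_t(\omega_i,\lambda(c_i^t))+\delta$;*
- *$(L_t)$ if $\rho_t(\omega)\ge\rho$ and $p=\nu_t(\omega)$, then $h_t(p)\ge\bar h_t(p)+a_t(g_t(\omega)-\delta)$.*

*Proof.* We argue by induction on $t$, using the earlier statements with smaller $\rho$ and $\delta$.

At layer $0$, the keys of $i$ lie within $r(c_i^1,\lambda(c_i^1))+o(a_1)$ of $\psi_0\omega_i$. So (5) gives $(U_1)$.

Assume $(U_t)$ and $(L_t)$ with tolerance $\delta'$, and let $\rho_{t+1}(\omega_i)\ge\rho$. By (4), every key $j$ of $i$ satisfies

$$
Q_{t,\psi_t\omega_i}(u_{ij})\le G_t(\psi_t\omega_i,\lambda(c_i^{t+1}))-g_t(\psi_t\omega_i)+2\delta'+o(1).
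$$

For small $\delta'$, (5) and the definition of $\sigma_t$ give $(U_{t+1})$.

It remains to deduce $(L_t)$ from the statements $(U_s)$, $s<t$. Take $\eta$ small. By Claim B.2 there is a seed $c$ within $o(a_{t+1})$ of $\Psi_t\omega$. Put $\omega^{(s)}=\Psi_s^{-1}c$, so that $\rho_s(\omega^{(s)})\ge\rho/2$. We construct tokens $i_1,\dots,i_t$ with

$$
\|\omega_{i_s}-\omega^{(s)}\|\le Ca_s,\qquad \zeta_{i_s}^s\ge G_s(\omega^{(s)},\lambda_t)-\delta_s, \tag{7}
$$

where $\delta_s=\delta_s(\eta)\to0$ as $\eta\to0$. Condition (i) supplies $i_1$.

Given $i_s$ with $s<t$, set

$$
\Delta=G_s(\omega^{(s)},\lambda_t)-\delta_s-G_s(\omega^{(s)},\lambda_s+\eta)-2\eta .
$$

For small $\eta$ this is positive, uniformly by compactness. Choose $u\perp\nu_s(\omega^{(s)})$ with

$$
Q_{s,\omega^{(s)}}(u)=\Delta,\qquad \langle e_s(\omega^{(s+1)}),u\rangle=\sigma_s(\omega^{(s+1)})\sqrt\Delta .
$$

The labels are $o(a_{s+1})$-dense, so some token $i$ has $u_{i\,i_s}=u+o(1)$ at layer $s$. Its label is within $Ca_{s+1}$ of $\omega^{(s+1)}$.

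Every key $j$ of $i$ scores at least as well as $i_s$, up to $o(a_s)$. By (4),

$$
\zeta_j^s\ge\zeta_{i_s}^s-\Delta-o(1)>G_s(\omega_j,\lambda_s+\eta)+\eta .
$$

Then $(U_s)$ with tolerance $\eta$ gives $\lambda(c_j^s)>\lambda_s+\eta$. By (6), $c_j^s$ is within $Ca_{s+1}$ of $c$, so condition (ii) places it within $3r_*$ of $c$. Using (6) again, $\|\omega_j-\omega_{i_s}\|\le Ca_s$, and hence $u_{ij}=u+o(1)$. Now (5) gives $\zeta_i^{s+1}=\sigma_s(\omega^{(s+1)})\sqrt\Delta+o(1)$. So $i_{s+1}=i$ satisfies (7).

Finally $\|\omega_{i_t}-\omega\|=o(a_{t+1})$. For small $\eta$, (4) and (7) give $(L_t)$. ∎

#### Step 4. Conclusion

Fix $\rho>0$. Suppose that token $j$ is a key or a vertex at layer $t\ge1$, and that $\rho_t(\omega_j)\ge\rho/2$. By (4) and Claim B.3, for every fixed $\delta>0$, whp all such tokens satisfy

$$
G_t(\omega_j,\lambda(c_j^t))\ge G_t(\omega_j,\lambda_t)-3\delta .
$$

Strict monotonicity, compactness and a diagonal argument give a deterministic sequence $\eta_n\to0$ such that, whp,

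$$
c_j^t\in\mathcal H_t:=\{c\in\mathcal N:\lambda(c)\ge\lambda_t-\eta_n\}\quad\text{for all such } j \text{ and } t. \tag{8}
$$

We call the points of $\mathcal H_t$ *$t$-holes*. Note that $\mathcal H_{t+1}\subset\mathcal H_t$. Whp,

$$
\#(\mathcal H_t\cap D(c,R))\le n^{o(1)}(R/a_{t+1})^m\quad\text{for all }c\in\mathbb S,\ R\ge a_{t+1}. \tag{9}
$$

To see this, split $\mathcal N$ into $O(\ell^m)$ classes that are $3r_*$-separated. In the Poisson model, the $t$-holes of one class in a cap of radius $2a_{t+1}$ are counted by a sum of independent indicators, with mean at most $n^{o(1)}$ by (2). This sum exceeds six times its mean plus $\ell^2$ with probability at most $2^{-\ell^2}$. A union bound and a covering give (9).

Now let $W$ be nondegenerate. By (6) and (8), the keys of all tokens with $\rho_t(\psi_t\omega_i)\ge\rho$ lie within $Ca_t$ of $\phi_t(\Psi_t^{-1}\mathcal H_t)$, where $C$ does not depend on $\rho$. This set has at most $n^{2^{-t}+o(1)}$ points by (9). For small $\rho$, these tokens form whp a fraction at least $(1+\theta)/2$ of all tokens. This proves item 3.

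For item 2, fix $\omega$ with $\rho_t(\omega)>0$. The lower bound is $(L_t)$. The maximizer in direction $\nu_t(\omega)$ has its root within $Ca_{t+1}$ of $\Psi_t\omega$. By (2), for every fixed $\eta>0$, whp no point of $\mathcal N$ there has size above $\lambda_t+\eta$. So $(U_t)$ and (4) give the upper bound.

Item 1 follows from item 2 and Lemma B.1, since the Hausdorff distance equals $\max_{\mathbb S}|h_t-\bar h_t|$. ∎

### B.3. Proof of Theorem 4.1

Only the upper bound for $t\ge1$ remains. Here $\beta=+\infty$. The proof has six steps.

#### Step 1. Reductions

The open set $\mathscr W$ is a countable union of compact boxes. By absolute continuity, it suffices to treat $W$ uniform on one box $\mathscr W_0$. The matrices are then independent, and the law of each is at most $C$ times the standard Gaussian law.

By induction on $t$, almost surely the tokens are distinct and nonzero and no scores in a row tie. Indeed, $B_t$ is independent of the layer-$t$ tokens, and $V_t$ is independent of these tokens and of their keys. So each token has exactly one key, which is a vertex.

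We use two anti-concentration bounds. First, for $k\le m$,

$$
\operatorname{Leb}\{X\in[-C,C]^{k\times k}:|\det X|\le\mu\}\le C'\mu. \tag{10}
$$

This follows by comparison with a Gaussian matrix, for which $|\det X|$ is a product of independent $\chi_1,\dots,\chi_k$ variables, with $\mathbb E\chi_j^{-1}<\infty$ for $j\ge2$.

Second, let $w_t(\omega)$ be the direction of $A_t^\top\nu_{t+1}(\omega)$. For $\omega$ and a unit vector $\xi$ that do not depend on $V_t$,

$$
\mathbb P_{V_t}\big(|\langle w_t(\omega),\xi\rangle|\le\mu\big)\le C\mu. \tag{11}
$$

Indeed, $w_t$ is normal to the range of the $d\times m$ matrix $\mathrm d\phi_t+V_t\,\mathrm d(\phi_t\circ\psi_t)$. Since $\mathrm d(\phi_t\circ\psi_t)$ is uniformly injective, this matrix has bounded density and bounded support. Its law is thus dominated by a multiple of the Gaussian law, under which the normal line is uniform.

Put $M_{s,k}=A_{k-1}\cdots A_s$, with $M_{s,s}=I$. Define $\varrho_1=\rho_1$ and

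$$
\varrho_{t+1}=\min\Big\{\|e_t\|,\ \varrho_t,\ \varrho_t\circ\psi_t,\ \min_{1\le s\le t}\big|\langle\nu_s,M_{s,t+1}^{-1}\phi_{t+1}\rangle\big|\Big\}.
$$

These functions are uniformly Lipschitz, and $\varrho_t\le\rho_t$. They are positive for almost every $(\omega,W)$. For $e_t$ this follows from (1) and (11). The last inner product is a nonconstant affine function of $V_t$, because $M_{s,t+1}^{-1}\phi_{t+1}=M_{s,t}^{-1}(\phi_t+V_t\,\phi_t\circ\psi_t)$. The other terms are handled by induction and Fubini's theorem.

By bounded convergence, we may fix $(B_0,V_0)$ outside a null set. Fix $\rho>0$, take the holes from (8), and put

$$
R_t(c)=\varrho_t(\Psi_t^{-1}c)/\rho,\qquad r_0=(2T+2)r_*,\qquad \varepsilon_t=L^{-t}/m .
$$

Note that $R_t\ge R_{t+1}$. In exponents, $\Gamma$ denotes a constant that depends only on $d$ and $T$ and may change from line to line. The constant $L$ is any number so large that, for each $\Gamma$ that occurs,

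$$
\Gamma\varepsilon_{s+1}\le\varepsilon_s/12\quad\text{and}\quad \Gamma\varepsilon_1\le2^{-T-1}/m .
$$

In particular, $n^{\Gamma\varepsilon_1}a_{T+1}$ tends to zero polynomially.

#### Step 2. Most holes are clean

A point $c\in\mathcal N$, with $\omega=\psi_0^{-1}c$, is *$0$-clean* unless $R_1(c)\ge1$ and there are labels $\omega_i\ne\omega_{i'}$ in $D(\omega,\ell a_1)$ and $\omega_j,\omega_{j'}$ in $D(c,\ell a_1)$ with

$$
\big|\langle A_0^\top\nu_1(\omega),\ \omega_i-\omega_{i'}+V_0(\omega_j-\omega_{j'})\rangle\big|\le\ell a_1a_2. \tag{12}
$$

For $t\ge1$, $c$ is *$t$-clean* if both of the following hold in the window $D(c,\ell a_{t+1})$:

- every $t$-hole is $(t-1)$-clean;
- for any $t$-holes $c_0,\dots,c_m$ at mutual distances at least $r_0$, the matrix $(c_1-c_0,\dots,c_m-c_0)$ has least singular value at least $n^{-\varepsilon_t/2}a_{t+1}$.

These notions do not involve the weights of layers $t\ge1$.

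**Claim B.4.** *Whp, for $1\le t\le T$, at most $n^{-2\varepsilon_t/5}a_{t+1}^{-m}$ of the $t$-holes are not $t$-clean.*

*Proof.* Use the Poisson model, and let $\mathbb P_U$ be its law conditioned on having no label in $U$. We show by induction on $t\ge0$ that, if $c\in U$ and $\operatorname{diam}U\le2(T-t+1)r_*$, then

$$
\mathbb P_U(c\text{ is not }t\text{-clean})\le n^{-\varepsilon_t/2+o(1)}. \tag{13}
$$

Let $t=0$ and $R_1(c)\ge1$. The two caps in the definition are disjoint, and each contains $n^{o(1)}$ labels on average. By (1), $A_0^\top\nu_1(\omega)$ has tangential component of length at least $\rho/C$. Given the other three labels, (12) therefore confines $\omega_i$ to a set of area at most $Ca_2(\ell a_1)^m$. The expected number of quadruples satisfying (12) is at most $n^{o(1)}a_2=n^{-\varepsilon_0/2+o(1)}$.

Let $t\ge1$ and write $D_{c'}=D(c',r(c',\lambda_t-\eta_n))$, so that $c'$ is a $t$-hole exactly when $D_{c'}$ is empty. The window contains $n^{\lambda_t+o(1)}$ points of $\mathcal N$, and $D_{c'}$ meets $U$ for only $n^{o(1)}$ of them.

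Consider the second condition. The caps of an $r_0$-separated tuple are disjoint, and at most one of them meets $U$. The others are empty independently, each with probability $n^{-\lambda_t+o(1)}$. If the singular value bound fails, the tuple spans a simplex of volume at most $n^{-\varepsilon_t/2+o(1)}a_{t+1}^m$. With any one point fixed, this happens for a fraction at most $n^{-\varepsilon_t/2+o(1)}$ of the tuples. To see this, project to the tangent plane, thicken the net points to disjoint balls of radius $b/4$, and use (10). So the expected number of offending tuples is at most $n^{-\varepsilon_t/2+o(1)}$.

For the first condition, split the points $c'$ of the window into three groups.

- If $D_{c'}$ meets $U$, apply (13) at level $t-1$ with $U\cup D_{c'}$. There are $n^{o(1)}$ such points.
- Among the other points with $\|c'-c\|\le\ell^2a_t$, there is a $t$-hole with probability at most $n^{1-\lambda_t+o(1)}a_t^m=n^{-2^{-t}+o(1)}$.
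- Let $\|c'-c\|>\ell^2a_t$. Whether $c'$ is $(t-1)$-clean depends only on labels within $2\ell a_t$ of $c'$ and, through (12), on labels at distance at least $\rho/2$ from $c$. It is thus independent of the labels in $U$. Applying (13) at level $t-1$ with $D_{c'}$, each such point contributes at most $n^{-\lambda_t-\varepsilon_{t-1}/2+o(1)}$.

Summing proves (13). Taking $U=D_c$, the expected number of $t$-holes that are not $t$-clean is at most $n^{2^{-t}-\varepsilon_t/2+o(1)}$. Each event involved depends on a set of mass $o(1)$, so the bound also holds for the original sample. Markov's inequality concludes. ∎

From now on we fix labels satisfying the event of B.1, (8), (9) and Claim B.4. Probabilities refer to $(B_t,V_t)_{t\ge1}$, and $\mathcal F_s$ is generated by the weights of the layers before $s$. The tokens, roots and functions $\varrho_s,R_s$ at layer $s$ are $\mathcal F_s$-measurable.

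#### Step 3. Tame vertices

Adjacent vertices of $\mathcal K^t$ share a normal. By Lemma B.1, edges therefore have length at most $C_1a_{t+1}$, for some $C_1\ge1$. If $z=x_j^t$ is a vertex, put $p(z)=\nu_t(\omega_j)$.

The *walls* of $z$ are the vectors $u=(z-z')/a_{t+1}$, where $z'$ is adjacent to $z$. There are at least $d$ of them, and by (3) and Lemma B.1(a),

$$
\|u\|\le C_1,\qquad |\langle p(z),u\rangle|\le Ca_{t+1}. \tag{14}
$$

The vertex $z$ is the unique maximizer in a direction $q$ exactly when $\langle q,u\rangle>0$ for all its walls.

Call $z$ *tame* if at most $n^{\varepsilon_t}$ vertices lie within $C_1a_{t+1}$ of it, and any $m$ of its walls form a matrix with least singular value at least $n^{-\varepsilon_t}$. By a covering argument,

$$
\mathcal K^t\text{ has at most }Cn^{\varepsilon_t}a_{t+1}^{-m}\text{ tame vertices.} \tag{15}
$$

Say that a vertex *belongs to* $c$ if its root lies in $D(c,r_0)$. A $t$-hole $c$ is

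- *$t$-multiple* if $R_t(c)\ge2t-1$ and two vertices of $\mathcal K^t$ belong to it;
- *$t$-wild* if $R_t(c)\ge2t$ and a vertex of $\mathcal K^t$ that is not tame belongs to it.

We prove by induction on $1\le t\le T$ the statement

$$
\mathbb P(c\text{ is }t\text{-multiple})\le n^{-\varepsilon_t}\quad\text{for every }(t-1)\text{-clean }t\text{-hole }c. \tag{S$_t$}
$$

For $t=1$, suppose that two vertices $x_i^1,x_{i'}^1$ belong to $c$. They are at distance $O(a_1)$, and they maximize in directions within $Ca_2$ of $\nu_1(\psi_0^{-1}c)$. Hence $|\langle\nu_1(\psi_0^{-1}c),x_i^1-x_{i'}^1\rangle|\le Ca_1a_2$. This is (12), with $j,j'$ their keys at layer $0$. So a $0$-clean hole is never $1$-multiple, and $(\mathrm S_1)$ holds.

**Claim B.5.** *If $(\mathrm S_t)$ holds, then a $t$-clean $t$-hole is $t$-wild with probability at most $n^{-\varepsilon_t+o(1)}$, and*

$$
\mathbb E\,\#\{t\text{-wild holes}\}\le n^{-\varepsilon_t/3}a_{t+1}^{-m}. \tag{16}
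$$

*Proof.* Let $c$ be a $t$-clean $t$-hole. By (9) and $(\mathrm S_t)$, outside probability $n^{-\varepsilon_t+o(1)}$, no $t$-hole in its window is $t$-multiple. Assume this, suppose $R_t(c)\ge2t$, and let $z$ belong to $c$.

By (6) and (8), the vertices within $C_1a_{t+1}$ of $z$ have roots that are $t$-holes of the window, with $R_t\ge2t-1$. Distinct such vertices thus have roots at distance at least $r_0$. By (9), there are $n^{o(1)}$ of them.

Each lies within $Ca_t$ of the image of its root under the embedding $\phi_t\circ\Psi_t^{-1}$. Linearizing this map over distances $O(a_{t+1})$ costs another $O(a_t)$. By cleanliness, any $m$ walls of $z$ have least singular value at least $n^{-\varepsilon_t/2}/C-Ca_{t+1}\ge n^{-\varepsilon_t}$. So $z$ is tame.

The bound (16) follows from (9) and Claim B.4. ∎

In Steps 4 and 5 we assume $(\mathrm S_s)$ for all $s\le t$, where $t<T$, and fix a $t$-clean $(t+1)$-hole $c$.

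#### Step 4. Counting paths

Let $1\le s\le t$ and $y\in\mathbb R^d$. Given vertices $z_k$ of $\mathcal K^k$ for $s\le k\le t$, define

$$
y_s=y,\qquad y_{k+1}=A_k(y_k+V_kz_k),\qquad \hat q_k=B_ky_k/\|B_ky_k\| .
$$

The sequence $(z_s,\dots,z_t)$ is a *path from $(s,y)$* if

- every $z_k$ is tame, and $z_t$ is the only vertex of $\mathcal K^t$ that belongs to $c$;
- $y_k\ne0$ and $\hat q_k\in D(p(z_k),\ell a_{k+1})$ for $s\le k\le t$.

We do not require $z_k$ to be the maximizer for $\hat q_k$. The *slack* of a wall $u$ of $z_k$ is $|\langle\hat q_k,u\rangle|$. Put

$$
\Lambda=(m+2)(T+2),\qquad \tau_l=n^{(\Lambda+1)\varepsilon_l}a_l .
$$

The path is *cornered* if, for every $s\le l\le t$, at least $m$ of the walls of $z_l,\dots,z_t$ have slack at most $\tau_l$. None of these notions involves $V_t$.

**Claim B.6.** *If $y$ is $\mathcal F_s$-measurable, the expected number of cornered paths from $(s,y)$, given $\mathcal F_s$, is at most $n^{\Gamma\varepsilon_s}a_s^m$.*

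*Proof.* At layer $k$, retain the $m$ walls of smallest slack. Clip their slacks to the interval $[a_1,a_{k+1}]$, call the results $\gamma_1,\dots,\gamma_m$, and set $Z_k=\prod_{j=1}^m(a_{k+1}/\gamma_j)$.

We first bound $\prod_kZ_k$ from below on a cornered path. Take a retained wall of $z_k$, and let $l\in[s,k]$ be the least index, if any, for which its slack is at most $\tau_l$. Its factor in $Z_k$ is at least

$$
n^{-(\Lambda+1)\varepsilon_s}\prod_{l'=l}^k\frac{a_{l'+1}}{a_{l'}} .
$$

Since the path is cornered, every $l'\in[s,t]$ occurs in this product for at least $m$ retained walls. All other factors are at least $1$. Hence

$$
\prod_{k=s}^tZ_k\ge n^{-\Gamma\varepsilon_s}(a_{t+1}/a_s)^m. \tag{17}
$$

Next fix a tame $z_k$ and $m$ of its walls $u_1,\dots,u_m$. By (14) and tameness, the map $q\mapsto(\langle q,u_j\rangle)_j$ on $D(p(z_k),\ell a_{k+1})$ multiplies distances by at least $n^{-\varepsilon_k}/2$. Its image lies in $[-C\ell a_{k+1},C\ell a_{k+1}]^m$. In each coordinate, the integral of $a_{k+1}/\gamma_j$ over this range is at most $C\ell a_{k+1}$.

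Given $\mathcal F_k$, the direction $\hat q_k$ has bounded density, by Gaussian domination. Changing variables and summing over at most $n^{m\varepsilon_k}$ choices of walls, we get

$$
\mathbb E\big[Z_k\,\mathbf 1\{\hat q_k\in D(p(z_k),\ell a_{k+1})\}\,\big|\,\mathcal F_k\big]\le n^{2m\varepsilon_k+o(1)}a_{k+1}^m. \tag{18}
$$

Apply (18) successively for $k=t,\dots,s$. There is at most one choice of $z_t$, and (15) bounds the number of choices at the other layers. Therefore

$$
\mathbb E\Big[\sum_{\text{paths}}\ \prod_kZ_k\,\Big|\,\mathcal F_s\Big]\le n^{\Gamma\varepsilon_s}a_{t+1}^m .
$$

Together with (17), this proves the claim. ∎

#### Step 5. At most one vertex per hole

We prove $(\mathrm S_{t+1})$. Put $\omega=\Psi_{t+1}^{-1}c$ and $w=w_t(\omega)$. The point $\omega$ does not depend on $V_t$, so (11) applies to $w$.

The point $c$ is a $t$-hole in its own window, so it is $(t-1)$-clean. Outside probability $n^{-\varepsilon_t+o(1)}$, it is neither $t$-multiple nor $t$-wild. We consider such outcomes with $R_{t+1}(c)\ge2t+1$. The exceptional events below are estimated without conditioning on this.

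Let $x_i^{t+1}$ be any vertex that belongs to $c$, and let $z_1,\dots,z_t$ be the keys of $i$ at layers $1,\dots,t$. Then $z_t$ is the only vertex of $\mathcal K^t$ that belongs to $c$, and it is tame. By (6) and Lemma B.1(b), $\|\omega_i-\omega\|\le Ca_{t+1}$ and

$$
i\text{ maximizes }\langle w',x^t_{\,\cdot}\rangle\text{ among the tokens with key }z_t,\text{ for some }w'\text{ with }\|w'-w\|\le Ca_{t+2}. \tag{19}
$$

We show by downward induction on $s=t,\dots,1$ that, outside exceptional events that do not depend on $i$,

> $(\mathrm C_s)$ the vertex $z_s$ is tame, and along the trajectory of $i$ at least $m$ walls of $z_s,\dots,z_t$ have slack at most $\tau_s/2$.

Assume $(\mathrm C_l)$ for all $l>s$. If $s<t$, then $(z_{s+1},\dots,z_t)$ is a cornered path from $(s+1,y)$ for every $y=x_i^{s+1}+O(a_{s+1})$. Indeed, this change of starting point moves all directions and slacks by $O(a_{s+1})$.

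**Step 5.1. The key $z_s$ is tame.** This is known for $s=t$. Let $s<t$ and let $c'$ be the root of $z_s$. The label of $z_s$ and the point $\Psi_s^{-1}c'$ are within $o(1)$ of $\psi_s\omega$, and $\varrho_s(\psi_s\omega)\ge\varrho_{t+1}(\omega)$. So $c'$ is an $s$-hole by (8), and $R_s(c')\ge2s$.

If $z_s$ is not tame, then $c'$ is $s$-wild. By (6), there is then a cornered path from the $\mathcal F_{s+1}$-measurable point $\phi_{s+1}(\Psi_{s+1}^{-1}c')$. By (16) and Claim B.6, this happens for some $s$-wild hole with probability at most

$$
n^{-\varepsilon_s/3}a_{s+1}^{-m}\cdot n^{\Gamma\varepsilon_{s+1}}a_{s+1}^m\le n^{-\varepsilon_s/4}.
$$

**Step 5.2. The walls are transversal.** Let $\omega_*=q_s^{-1}(p(z_s))$ and $E=\nu_s(\omega_*)^\perp$. Note that $\|\omega_*-\omega_i\|\le Ca_{s+1}$. On $E$, consider the linear forms

$$
\xi\mapsto\langle B_kM_{s,k}\xi,u\rangle\quad(u\text{ a wall of }z_k,\ s\le k\le t),
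$$

and the *objective* $\xi\mapsto\langle w,M_{s,t}\xi\rangle$. We claim that, outside probability $n^{-\varepsilon_s}$,

$$
\text{any family of at most }m-1\text{ wall forms, together with the objective, spans a volume at least }n^{-\Lambda\varepsilon_s}. \tag{20}
$$

Here volume means the square root of the Gram determinant.

Order such a family in blocks by layer, with the objective last. Its volume is the product of the volumes of the blocks, each restricted to the common kernel of the earlier blocks.

The block of layer $s$ has volume at least $n^{-m\varepsilon_s}/C$. This follows from tameness and (14), since $B_s^{-1}p(z_s)$ is parallel to $\phi_s(\omega_*)$, which is uniformly transversal to $E$. So if (20) fails, a later block has restricted volume at most $\mu=n^{-(m+2)\varepsilon_s}$.

If $s=t$, that block is the objective. There are at most $Cn^{(m-1)\varepsilon_t}$ families. For each, apply (11) to a unit vector in the kernel of its wall forms. This proves the claim for $s=t$.

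Let $s<t$ and $y=\phi_{s+1}(\omega_*)$. Then $(z_{s+1},\dots,z_t)$ is a cornered path from $(s+1,y)$. Along it $y_k=\phi_k(\omega)+o(1)$, so the definition of $\varrho_k$ gives

$$
|\langle\nu_s(\omega_*),M_{s,k}^{-1}y_k\rangle|\ge\rho\qquad(s<k\le t). \tag{21}
$$

We count cornered paths that satisfy (21) and have a small block, by repeating the proof of Claim B.6. Number the walls of each vertex by increasing index of the adjacent token. Fix a tame $z_s$, which determines $E$ and $y$ in an $\mathcal F_{s+1}$-measurable way. Fix also the layers and numbers of the walls in the family, and the position of the small block.

Suppose that the small block consists of walls $u_1,\dots,u_r$ of $z_k$, with $k>s$. Choose $\mathcal F_k$-measurable orthonormal vectors $\xi_1,\dots,\xi_r\in E$ in the kernel of the earlier forms. The matrix

$$
X=\big(\langle B_kM_{s,k}\xi_j,u_{j'}\rangle\big)_{j,j'\le r}
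$$

has bounded entries and $|\det X|\le\mu$. By (21), the projections of the vectors $M_{s,k}\xi_j$ onto $y_k^\perp$ have least singular value at least $1/C$.

Dominate the law of $B_k$ by the Gaussian law, under which $B_ky_k$ and the restriction of $B_k$ to $y_k^\perp$ are independent. Given $B_ky_k$, tameness shows that $X$ has density at most $Cn^{m^2\varepsilon_k}$. By (10), inserting the event on $X$ into (18) gains a factor $Cn^{m^2\varepsilon_k}\mu$.

If the small block is the objective, (11) gains a factor $C\mu$ instead, because paths and wall forms do not involve $V_t$.

Sum over $z_s$ using (15), and over the $O(n^{(m-1)\varepsilon_s})$ families and positions. The probability that (20) fails is at most

$$
Cn^{\varepsilon_s}a_{s+1}^{-m}\cdot n^{(m-1)\varepsilon_s}\cdot n^{\Gamma\varepsilon_{s+1}}a_{s+1}^m\,\mu\le n^{-\varepsilon_s}.
$$

**Step 5.3. A token away from the corners is beaten.** Suppose that at most $m-1$ walls of $z_s,\dots,z_t$ have slack at most $\tau_s/2$, and call them *tight*. By (20), there is $\xi\in E$ on which the objective and all tight forms equal $\ell a_s$, with

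$$
\|\xi\|\le C\ell n^{\Lambda\varepsilon_s}a_s=o(\tau_s).
$$

The point $\phi_s(\omega_i)+\xi$ is within $C(a_{s+1}\|\xi\|+\|\xi\|^2)=o(a_s)$ of $\Sigma_s$. The labels are $Ca_1$-dense and $a_1\le a_s$. So some token $i'$ satisfies $x_{i'}^s=x_i^s+\xi+O(a_s)$.

If $i'$ has the keys $z_s,\dots,z_{k-1}$, then $x_{i'}^k-x_i^k=M_{s,k}\xi+O(a_s)$. For a wall $u$ of $z_k$ we have $\langle B_kx_i^k,u\rangle\ge0$, and hence

$$
\langle B_kx_{i'}^k,u\rangle\ge
\begin{cases}
\ell a_s-O(a_s)&\text{if }u\text{ is tight},\\
\tau_s/C-o(\tau_s)&\text{otherwise.}
\end{cases}
$$

Both bounds are positive, so $z_k$ is the key of $i'$. By induction this holds up to $k=t$. But then

$$
\langle w',x_{i'}^t-x_i^t\rangle\ge\ell a_s-O(a_s)-Ca_{t+2}\|\xi\|>0,
$$

which contradicts (19). This proves $(\mathrm C_s)$.

**Step 5.4. The value matrix selects one token.** Let $\mathcal L$ be the set of tokens $i$ for which there is a cornered path from $(1,x_i^1)$. Outside the exceptional events, $\mathcal L$ contains every vertex of $\mathcal K^{t+1}$ that belongs to $c$. It does not depend on $V_t$, and Claim B.6 gives

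$$
\mathbb E\,\#\mathcal L\le n\cdot n^{\Gamma\varepsilon_1}a_1^m=\ell\, n^{\Gamma\varepsilon_1}.
$$

After enlarging $\Gamma$, we have $\#\mathcal L\le n^{\Gamma\varepsilon_1}$ outside probability $n^{-\varepsilon_1}$.

If two tokens $i\ne i'$ both satisfy (19), then

$$
|\langle w,x_i^t-x_{i'}^t\rangle|\le Ca_{t+2}\|x_i^t-x_{i'}^t\| .
$$

By (11), this holds for some pair in such a list $\mathcal L$ with probability at most $Cn^{2\Gamma\varepsilon_1}a_{t+2}\le n^{-\varepsilon_1}$.

Adding all exceptional probabilities, $c$ is $(t+1)$-multiple with probability at most $Cn^{-\varepsilon_t/4}\le n^{-\varepsilon_{t+1}}$. This is $(\mathrm S_{t+1})$.

#### Step 6. Conclusion

The bound (16) now holds for all $1\le t\le T$. Let $J$ be the set of tokens that are tame vertices of $\mathcal K^t$. By (15), $\#J\le Cn^{2^{-t}+\varepsilon_t}$.

Consider a token $i$ with $\varrho_t(\psi_t\omega_i)\ge(2t+1)\rho$ whose key is not in $J$. The root $c'$ of its key is a $t$-wild hole, and $\psi_t\omega_i$ lies within $Ca_{t+1}$ of $\Psi_t^{-1}c'$. Each wild hole thus accounts for at most $Cna_{t+1}^m$ tokens. By (16) and Markov's inequality, whp there are $o(n)$ such tokens.

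Averaged over the labels and the later weights, the fraction of tokens with $\varrho_t(\psi_t\omega_i)<(2t+1)\rho$ does not depend on $n$, and tends to zero with $\rho$. Letting $n\to\infty$ and then $\rho\to0$, we obtain

$$
\mathbb P\big(N_t(\theta)>n^{2^{-t}+2\varepsilon_t}\big)\longrightarrow0 .
$$

Since $L$ can be arbitrarily large, $\varepsilon_t$ can be arbitrarily small. ∎

### B.4. Proof of Proposition 5.1

The first assertion was proved in B.1 and B.2, which allowed all $\beta\ge n^{2/m}\ell^4$.

For the second, take $W$ uniform on a box and run the hardmax dynamics. Let $\Delta_t=\min_{i\ne j}\|x_i^t-x_j^t\|$. A union bound gives $\Delta_0\ge n^{-3}$ whp.

Suppose that two tokens differ by $\xi\neq0$ and their keys by $\xi'$. The inequality $\|\xi+V_t\xi'\|\le n^{-3}\|\xi\|$ requires $\|\xi'\|\ge\|\xi\|/C$, and then has probability at most $Cn^{-3}$ over $V_t$. A union bound over pairs gives $\Delta_{t+1}\ge n^{-3}\Delta_t/C$ whp.

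Similarly, $|\langle B_tx_i^t,x_j^t-x_k^t\rangle|\le n^{-4}\Delta_t$ has probability at most $Cn^{-4}$ over $B_t$ when $j\ne k$, since the tokens stay away from the origin. So whp, at every layer $t\le T$, the best score in each row exceeds all others by at least $n^{-3T-7}/C$.

Let $\beta\ge n^{3T+8}$. If the softmax tokens at layer $t$ are within $e^{-n/C}$ of the hardmax tokens, these gaps shrink by at most half. Each row of the softmax attention matrix then puts weight at least $1-ne^{-n/C}$ on the hardmax key. The same closeness therefore holds at layer $t+1$, with a larger $C$.

By induction, the total attention received by any set of tokens differs by $o(1)$ between the two dynamics. Applying Theorem 4.1 with $\theta/2$ and $(1+\theta)/2$ concludes the proof. ∎
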